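# Local flows distinguish the Higgs and confinement regimes of SU(N) gauge theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a mass gap does not guarantee that gauge fields can be sampled by a local flow from the Haar prior. The setting is $\mathrm{SU}(N)$ lattice gauge theory with a group-valued fundamental Higgs field, on an $L^D$ lattice with $D\ge3$. We work in a region $\beta\le c_0\sqrt{1+\kappa}$ of couplings that joins the confinement and Higgs regimes with uniformly bounded correlation length. Gauge equivariant flows with receptive field $O(\log L)$ sample the gauge and Higgs fields jointly throughout this region, and sample the gauge field alone at small $\kappa$. At large $\kappa$, every model of the gauge field alone that is either gauge equivariant or locally invertible needs a receptive field of order $L$. For equivariant models with receptive field $R\ll L$, the training loss per site is then at least of order $R^{-2}$. This exponent is optimal when stochastic models are allowed. The proof also establishes spin-glass order of the Higgs field in the same large-$\kappa$ regime, including at nonzero $\beta$.

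## I. Introduction

Flow-based samplers transform a simple prior into an approximation of a lattice Boltzmann distribution [2–4]. Boyda et al. [1] brought this approach to $\mathrm{SU}(N)$ gauge theory by constructing coupling layers that commute with gauge transformations. Such models have since been developed for four dimensions [5] and for theories with matter [7]. They are usually local: an output link depends on the input only within a receptive field. One expects this to be a mild restriction in a theory with a mass gap, and a related expectation motivates the transfer of models between volumes in Ref. [1]. How flows actually scale has mostly been treated as an experimental question [6].

Ref. [1] also observes that its layers automatically preserve center symmetry, and that Polyakov loops will have to be included when the action breaks it. Matter in the fundamental representation breaks this symmetry. It also presents a choice: one can model the gauge and matter fields jointly, or integrate out the matter and model the gauge field alone. The second task appears easier, because taking a marginal cannot increase the Kullback–Leibler (KL) divergence.

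Here we show that it can require an exponentially larger receptive field, even in a gapped theory. In gauge-Higgs theory, the confinement and Higgs regimes are connected without a thermodynamic transition [8, 9]. We prove that along such a connection the receptive field needed for the gauge field alone changes from $O(\log L)$ to order $L$. The one needed for the joint distribution stays $O(\log L)$. The lower bound holds for layers of any width and functional form. It survives the addition of temporal Polyakov loops, and it survives giving up gauge equivariance in the coupling layers.

The proof has two parts. First, a local flow that reproduces gauge symmetry must also reproduce center symmetry at distances beyond its receptive field. This holds for any target. Second, in the Higgs regime suitable averages of Wilson loops detect the breaking of center symmetry at all distances.

The first part is a classical relative of the light-cone obstruction to preparing topological order [10]. Twists of the kind we use go back to Mack and Petkova [11]; see Ref. [12] for a rigorous relation between center symmetry and confinement. For finite abelian groups, related information-theoretic transitions appear in the decoding of toric codes [13], in mixed-state phases [14], and in emergent one-form symmetries [15].

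At $\beta=0$, the second part is the group synchronization theorem of Abbe et al. [16], developed further by Garban and Spencer [17]. We follow their method of averaging over unpredictable paths [18, 19]. Their argument uses independent links. The new step is to control long noncommuting products of the interacting links that arise at $\beta>0$. This also proves, in two-point form, the spin-glass order that Greensite and Matsuyama proposed as the signature of the Higgs regime and studied numerically [20].

Sec. II defines the theory and the models and states the results. Sec. III derives the symmetry constraint, and Sec. IV applies it to gauge-Higgs theory. The path estimate is proved in Appendix A, and the optimality of the exponent in Appendix B.

## II. Flow-based sampling for gauge theory with matter

### A. Target densities

Fix $N\ge2$ and $D\ge3$, and let $G=\mathrm{SU}(N)$. We work on the torus $(\mathbb Z/L\mathbb Z)^D$ with $L\ge4$. A link $e=(x,\mu)$ joins $x$ to $y=x+\hat\mu$ and is regarded as located at $x$. Distances are measured in the maximum norm. For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm. All densities are taken with respect to Haar measure.

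The fields are $U_e\in G$ and $\phi(x)\in G$. A gauge transformation acts by $(\Omega\cdot U)_e=\Omega(x)U_e\Omega(y)^\dagger$ and $\phi\mapsto\Omega\phi$. For $\beta,\kappa\ge0$ the action is

$$
S(U,\phi)=-\frac\beta N\sum_{x,\;\mu<\nu}\operatorname{Re}\operatorname{tr}P_{\mu\nu}(x)-\frac\kappa N\sum_{e}\operatorname{Re}\operatorname{tr}\big[\phi(x)^\dagger U_e\phi(y)\big],\tag{1}
$$

where $P_{\mu\nu}$ is the plaquette. For $N=2$ this is the usual theory of a Higgs doublet of fixed length. The joint and marginal targets are

$$
\hat p(U,\phi)=e^{-S(U,\phi)}/Z,\qquad p(U)=\int\mathcal D\phi\;\hat p(U,\phi).
$$

Both are smooth, strictly positive and gauge invariant.

The unitary-gauge links are $h_e=\phi(x)^\dagger U_e\phi(y)$. Under $\hat p$, the field $\phi$ is Haar distributed and independent of $h$, and $h$ has density

$$
\pi(h)\propto e^{-S(h,1)}.
$$

This density is invariant under simultaneous conjugation of all links by an element of $G$, and under complex conjugation. Traced loops of $U$ and of $h$ coincide.

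### B. Local models

A map has *range* $R\ge1$ if each output variable depends only on input variables within distance $R$. Let $V$ be a Haar distributed link field. We consider two classes of models.

1. An *equivariant model* of range $R$ is a measurable map $U=f(V,\xi)$ of range $R$. Here $\xi$ is optional noise, independent of $V$ and independent between sites. We require $f(\Omega\cdot V,\xi)=\Omega\cdot f(V,\xi)$ whenever $\Omega$ takes values in the center of $G$. Invertibility is not required.
2. A *locally invertible model* of range $R$ is a measurable bijection $U=f(V)$ such that both $f$ and $f^{-1}$ have range $R$. No symmetry is required.

Every composition of local coupling layers is locally invertible, with $R$ at most the sum of the radii of its layers. The flows of Refs. [1, 3] belong to both classes.

For a model density $q$, the training loss is $D_{\rm KL}(q\|p)=\int q\log(q/p)$. The effective sample size and the mean acceptance rate of the flow-based Markov chain are

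$$
\mathrm{ESS}=\Big(\int p^2/q\Big)^{-1},\qquad
\mathrm{Acc}=\iint\min\{p(U)q(U'),\,p(U')q(U)\}.
$$

These have their usual measure-theoretic meanings if the model has no density. We write $\mathrm{TV}(p,q)=\sup_E|p(E)-q(E)|$, and $p_A$ for the marginal on a set $A$ of links.

### C. Results

**Theorem 1.** *There are constants $c_0>0$ and $0<\kappa_-<\kappa_+$, depending only on $N$ and $D$, such that the following hold whenever*

$$
0\le\beta\le c_0\sqrt{1+\kappa}.\tag{2}
$$

*(a) Connected correlations of bounded local observables under $\hat p$ decay at least as fast as $2^{-\mathrm{distance}}$, uniformly in $L$. For every $R$ there is a smooth gauge equivariant coupling flow on $(U,\phi)$, of range $R$ and with inverse of range $R$, whose density satisfies*

$$
|\log(\hat q/\hat p)|\le CL^De^{-cR}.\tag{3}
$$

*(b) If $\kappa\le\kappa_-$, there is such a flow on the links alone, with $|\log(q/p)|\le CL^De^{-cR}$.*

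*(c) If $\kappa\ge\kappa_+$ and $L\ge CR$, every equivariant or locally invertible model of range $R$ for the target $p$ satisfies*

$$
\max\{\mathrm{ESS},\mathrm{Acc}\}\le4\exp\big[-c(L/R)^D\big].\tag{4}
$$

*Every equivariant model of range $R$ also satisfies*

$$
D_{\rm KL}(q\|p)\ge c\,L^D/R^2.\tag{5}
$$

*Eq. (5) remains true if the range is restricted in only two lattice directions.*

*(d) If $L\ge CR$, there is an equivariant model of range $R$, using auxiliary noise, with $D_{\rm KL}(q\|p)\le CL^DR^{-2}\log(1+R)$.*

*The constants $c,C>0$ do not depend on $L$ or $R$. In (c) they depend only on $N$ and $D$. Elsewhere they may also depend on $\beta$ and $\kappa$.*

In cases (a) and (b), range $O(\log(L/\epsilon))$ therefore gives $\mathrm{ESS}\ge1-\epsilon$. In case (c), any fixed positive ESS requires a range proportional to $L$. Every $\beta$ falls under (c) once $\kappa$ is large enough. For $\beta\le c_0$, the whole line from case (b) to case (c) lies in the region (2).

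The last statement of (c) covers equivariant layers that read or transform temporal Polyakov loops, since these remain local in space.

To state the second result, let $\langle\cdot\rangle_U$ denote the average over $\phi$ at fixed $U$, and define

$$
\Psi(x,y)=\frac1N\,\mathbb E_p\big\|\langle\phi(x)\phi(y)^\dagger\rangle_U\big\|^2 .
$$

This is a gauge-invariant two-point form of the spin-glass order parameter of Ref. [20].

**Corollary 1.** *Assume Eq. (2). If $\kappa\le\kappa_-$, then $\Psi(x,y)$ decays exponentially in the distance. If $\kappa\ge\kappa_+$ and $L$ is sufficiently large, then $\Psi(x,x+2n\hat\mu)\ge1/2$ for all $1\le n\le L/4$.*

## III. Center symmetry in local flow models

In this section $p$ may be any gauge-invariant distribution of links.

Choose an origin and use coordinates in $(-L/2,L/2]$. Let $\ell$ be an integer with $4R<\ell\le L/10$, and put $\rho(x)=\max(|x_1|,|x_2|)$. Define a box and a collar of links by

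$$
\mathcal B=\{e:\ |x|\le4\ell\},\qquad
\mathcal C=\{e:\ |x|\le3\ell,\ \rho(x)\ge\ell/2\}.
$$

Let $z=e^{2\pi i/N}$. The *twist* $\tau$ multiplies by $z$ every link $(x,2)$ with $x_2=0$ and $x_1>0$. It multiplies a loop that winds once around the collar by $z$.

We compare $\tau$ with the gauge transformation $\Omega_0$ that equals $z$ for $x_2\le0$ and $1$ otherwise. Within $\mathcal B$, this multiplies by $z$ all links $(x,2)$ with $x_2=0$ and changes nothing else.

**Proposition 1.** *An equivariant model of range $R$ satisfies $\tau q_{\mathcal C}=q_{\mathcal C}$, even if its range is restricted only in directions 1 and 2. Every equivariant or locally invertible model of range $R$ satisfies*

$$
\mathrm{TV}(q_{\mathcal B},p_{\mathcal B})\ge\tfrac14\,\mathrm{TV}(p_{\mathcal C},\tau p_{\mathcal C}).\tag{6}
$$

**Proof.** Every link $e\in\mathcal C$ satisfies at least one of

$$
x_1>2R,\qquad x_1<-2R,\qquad |x_2|>2R.\tag{7}
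$$

Consider an equivariant model. On the inputs that determine $U_e$, the twist agrees with $\Omega_0$ in the first case and with the identity in the other two. Hence $f(\tau V,\xi)_e=(\tau f(V,\xi))_e$. Only locality in directions 1 and 2 was used. Since $\tau$ preserves Haar measure, $q_{\mathcal C}$ is invariant, and Eq. (6) follows from the triangle inequality.

Now consider a locally invertible model. For two configurations define

$$
\Gamma(U,U')=f(V''),\qquad
V''_e=\begin{cases}f^{-1}(U)_e,&x_1>0,\\ f^{-1}(U')_e,&x_1\le0.\end{cases}
$$

If $U$ and $U'$ are independent samples of $q$, then $V''$ is Haar distributed, so $\Gamma(U,U')$ has law $q$. The map $\Gamma$ has range $2R$. We claim that

$$
\Gamma(\Omega_0\cdot U,U')=\tau\,\Gamma(U,U')\quad\text{on }\mathcal C.\tag{8}
$$

In the first case of Eq. (7), $\Gamma$ returns the link of its first argument, on which $\Omega_0$ and $\tau$ agree. In the second case it returns $U'_e$, on which $\tau$ acts trivially. In the third case $\Omega_0$ changes no link within distance $2R$ of $e$, and $\tau$ again acts trivially. This proves the claim.

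Put $\epsilon=\mathrm{TV}(q_{\mathcal B},p_{\mathcal B})$. Since $p$ is gauge invariant, the laws of $U$ and $\Omega_0\cdot U$ on $\mathcal B$ differ by at most $2\epsilon$. Eq. (8) then gives $\mathrm{TV}(q_{\mathcal C},\tau q_{\mathcal C})\le2\epsilon$, and hence $\mathrm{TV}(p_{\mathcal C},\tau p_{\mathcal C})\le4\epsilon$. $\square$

The same argument applies to the global center transformation $\tau_0$, which multiplies all links $(x,2)$ with $x_2=0$ by $z$.

**Corollary 2.** *If $L\ge16R$, every equivariant or locally invertible model of range $R$ satisfies $\mathrm{TV}(q,p)\ge\frac14\mathrm{TV}(p,\tau_0p)$.*

**Proof.** An equivariant model is invariant under $\tau_0$, because $\tau_0$ agrees with a central gauge transformation on each receptive field. For a locally invertible model, define $\Gamma$ using the region $|x_2|\le L/4$ in place of $x_1>0$. The transformation $\Omega_0$ changes links on two hyperplanes. The $3R$-neighborhood of one lies inside this region, and that of the other lies outside it. Eq. (8) therefore holds on the whole torus with $\tau_0$ in place of $\tau$, and the proof ends as before. $\square$

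Corollary 2 applies in particular to any theory with a positive fermion determinant. There the right-hand side measures the sensitivity of the determinant to a center twist of the boundary conditions.

## IV. Application to SU(N) gauge-Higgs theory

### A. Decay of correlations

We use Dobrushin's comparison theorem [21, Theorem 8.20] in the following form. Suppose the conditional law of each variable, given all others, depends only on variables within distance 1. For each such neighbor, take the largest change in total variation that altering it can cause. We say that *Dobrushin's condition* holds if these changes sum to at most $1/2$ for every variable.

Under this condition, fix any collection of variables to two sets of values that differ only at distance at least $d$ from a finite set $A$. The resulting conditional laws on $A$ satisfy

$$
\mathrm{TV}\le4|A|\,2^{-d}.\tag{9}
$$

By averaging, the same bound controls the effect of conditioning on additional variables at distance at least $d$ from $A$.

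**Lemma 1.** *For sufficiently small $c_0$, the measure $\pi$ satisfies Dobrushin's condition throughout the region (2), and*

$$
\mathbb E\big[\|h_e-1\|\ \big|\ \text{all other links}\big]\le C(1+\kappa)^{-1/2},\tag{10}
$$

*with $C=C(N,D)$. If also $\kappa\le\kappa_-$, with $\kappa_-$ sufficiently small, then $\hat p$ satisfies Dobrushin's condition in the variables $(U,\phi)$.*

**Proof.** The conditional density of $h_e$ is proportional to $\exp[\operatorname{Re}\operatorname{tr}h_e(\kappa+\beta\Sigma)/N]$. The sum of staples $\Sigma$ has operator norm at most $2(D-1)$.

Put $s=\sqrt{1+\kappa}\,\|h_e-1\|$. For $c_0\le1$, the exponent is a constant plus $-s^2/(2N)+O(1+s)$. The Haar volume of a ball of radius $t$ is comparable to $t^{\dim G}$, up to the diameter of $G$. Hence $\mathbb Es\le C$, which is Eq. (10). This holds for every matrix $\Sigma$ obeying the norm bound.

Now interpolate linearly between two values of $\Sigma$. The derivative of the probability of an event is the covariance of its indicator with a function bounded by $C\beta\|h_e-1\|$. Changing a neighboring link therefore changes the conditional law by at most $C\beta/\sqrt{1+\kappa}\le Cc_0$. There are at most $6(D-1)$ neighbors, so small $c_0$ suffices.

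In the variables $(U,\phi)$, all single-variable conditional densities lie between $e^{-C(\beta+\kappa)}$ and $e^{C(\beta+\kappa)}$. The last assertion follows for small $c_0$ and $\kappa_-$. $\square$

A local observable of $(U,\phi)$ is a local observable of $(h,\phi)$, and $\phi$ is independent Haar noise. Eq. (9) thus proves the clustering statement in Theorem 1(a).

### B. Flows of logarithmic range

The upper bounds use a standard truncation of the autoregressive factorization, together with Moser's construction [22]. For the use of the latter in equivariant flows, see Refs. [4, 23].

**Lemma 2.** *Let $\nu$ be either $\pi$ in the region (2), or $p$ in that region with $\kappa\le\kappa_-$. For every integer $r\ge1$ there is a smooth coupling flow of range $3\cdot2^Dr$, with inverse of range $r$, whose density $\nu_r$ satisfies $|\log(\nu_r/\nu)|\le CL^D2^{-r}$. For $\nu=p$ the flow is gauge equivariant. For $\nu=\pi$ the density $\nu_r$ is invariant under simultaneous conjugation and under complex conjugation.*

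**Proof.** If $L\ge2r$, cut each coordinate circle into an even number of intervals with lengths between $r$ and $2r$. Color the resulting boxes by the parities of their indices. There are $2^D$ colors, and distinct boxes of one color are more than $r$ apart. If $L<2r$, use a single box.

Order the links by color, and arbitrarily within a color. Let $A_e$ be the set of links preceding $e$, and $A_e^r$ the subset within distance $r$ of $e$. Set

$$
\nu_r(u)=\prod_e\nu(u_e\mid u_{A_e^r}).
$$

The density $\nu(u_e\mid u_{A_e})$ is an average, over the neighbors of $e$, of the conditional density of $u_e$ given those neighbors. When $\nu=p$, the neighbors include Higgs variables. The density being averaged is bounded above and below by positive constants. By Eq. (9), dropping the conditioning on $A_e\setminus A_e^r$ changes the law of the neighbors by at most $C2^{-r}$. The logarithm of each factor therefore changes by at most $C2^{-r}$. Summing over links gives the stated bound.

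For a smooth positive density $\sigma$ on $G$, solve $\Delta\psi=1-\sigma$ in the bi-invariant metric. The time-one map of the vector field $\nabla\psi/(1-t+t\sigma)$ carries Haar measure to $\sigma$. This construction is smooth in parameters and commutes with isometries of $G$. Apply it to the links in order, with $\sigma=\nu(\cdot\mid u_{A_e^r})$. The result is a coupling flow with density $\nu_r$. The conditional densities inherit the symmetries of $\nu$, which gives the symmetry statements.

The inverse has range $r$. In the forward direction, a chain of dependencies can leave a box only by passing to an earlier color. Its total displacement is thus at most $3r$ per color. $\square$

Taking $\nu=p$ and $r$ proportional to $R$ proves Theorem 1(b). For part (a), apply the flow for $\pi$ to the invariant variables $\phi(x)^\dagger V_e\phi(y)$ and leave $\phi$ unchanged. This is a gauge equivariant coupling flow satisfying Eq. (3). Bounded values of $R$ are covered by the identity flow, after increasing $C$.

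At $\beta=0$ the links $h_e$ are independent. A single layer is then exact for the joint target: it applies a conjugation equivariant kernel, in the sense of Ref. [1], to each of these variables.

### C. Recovering the Higgs field from the links

Write $U_\gamma$ for the ordered product of links along a path $\gamma$. If $\gamma$ runs from $x$ to $y$, then $U_\gamma=\phi(x)h_\gamma\phi(y)^\dagger$. The next result, proved in Appendix A, says that an average over paths removes the factor $h_\gamma$.

**Proposition 2.** *For each $\eta>0$ there are $\kappa_+$ and $L_0$, depending only on $\eta,N,D$, with the following property. Assume Eq. (2), $\kappa\ge\kappa_+$ and $L\ge L_0$. Let $n,w$ be positive integers with $n\le L/4$ and $n^{1/(D-1)}\le w\le L/2$. Then there is a real linear combination*

$$
Y(U)=\sum_\gamma c_\gamma U_\gamma
$$

*of paths from $(0,0)$ to $(2n,0)$ in the tube $[0,2n]\times[0,w]^{D-1}$, each nondecreasing in the first coordinate, such that*

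$$
\pi\big(\|Y(h)-1\|>\eta\big)\le\eta.
$$

The tube may be translated and oriented along any axis. From now on fix $\eta\le1/800$ with $(1+\eta)^4-1<\sin(\pi/N)$. This determines $\kappa_+$.

**Proof of Corollary 1.** At large $\kappa$, take $w=n$ and project $Y(U)$ onto the ball of radius $\sqrt N$. The result estimates $\phi(x)\phi(y)^\dagger$ with mean square error at most $\eta^2+4N\eta$. The conditional expectation given $U$ has no larger error, so $\Psi\ge1-5\eta$.

At small $\kappa$, invariance under $\phi\mapsto\phi g$ with constant $g\in G$ gives $\langle\phi(x)\rangle_U=0$. Exponential decay follows from Eq. (9) with all links fixed. $\square$

### D. Lower bounds

We now prove Theorem 1(c). Put $\ell=C_1R$, where $C_1$ is a sufficiently large integer depending only on $N$ and $D$, and assume $L\ge10\ell$. Place $n_{\mathcal B}=\lfloor L/10\ell\rfloor^D$ translates of $\mathcal B$ on a grid of spacing $10\ell$. They are at least $2\ell$ apart. Let $w=\lceil(2\ell)^{1/(D-1)}\rceil$, which is at most $\ell/4$ for large $C_1$.

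*Observables that detect the twist.* In each box consider the squares with corners

$$
(\pm n,\pm n,o_3,\dots,o_D),
$$

where $n\in[\ell,2\ell]$ and $o_i\in[0,\ell]$ are multiples of $4w$. Apply Proposition 2 to the bottom, right, top and left sides, each oriented in the positive direction. Call the resulting matrices $Y_1,\dots,Y_4$, and define

$$
X=\frac1N\operatorname{tr}\big(Y_1Y_2Y_3^\dagger Y_4^\dagger\big).
$$

We call the union of the four tubes a *ring*. Each ring lies in the collar of its box, and distinct rings are at least $2w$ apart. The total number of rings is

$$
n_{\rm ring}\ge n_{\mathcal B}\,(\ell/8w)^{D-1}\ge cL^D/R^2.\tag{11}
$$

The observable $X$ is gauge invariant, so $X(U)=X(h)$. Every path in $Y_2$ contains exactly one twisted link, and the other paths contain none. Hence $X(\tau U)=zX(U)$.

Say that a ring *passes* if $X\ne0$ and $|\arg X|<\pi/N$. The $N$ images of this event under powers of $\tau$ are disjoint. By Proposition 2 and the choice of $\eta$, a ring passes under $p$ with probability at least $0.995$.

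Conditioning on $h$ in all other rings changes this probability by at most $C\ell^D2^{-2w}$, by Eq. (9). For large $C_1$, the conditional probability of passing is therefore at least $0.99$.

*Training loss.* Let $F$ be the number of rings that fail. Successive conditioning gives

$$
\mathbb E_pe^F\le[1+0.01(e-1)]^{n_{\rm ring}}.
$$

For an equivariant model, Proposition 1 shows that each ring passes with probability at most $1/N$. Thus $\mathbb E_qF\ge n_{\rm ring}/2$. The entropy inequality now gives

$$
D_{\rm KL}(q\|p)\ge\mathbb E_qF-\log\mathbb E_pe^F\ge0.48\,n_{\rm ring}.
$$

With Eq. (11), this proves Eq. (5). Locality of the model was used only in directions 1 and 2.

*Effective sample size and acceptance.* A single ring shows that $\mathrm{TV}(p_{\mathcal C},\tau p_{\mathcal C})\ge0.99$. For a model of either class, Eq. (6) therefore provides an event $E_i$ in the $i$th box with

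$$
p(E_i)\ge q(E_i)+0.24.
$$

Under $q$ these events are independent, because the boxes are more than $2R$ apart. Under $p$, the conditional probability of $E_i$ given the other boxes is at least $q(E_i)+0.2$ for large $C_1$. This follows from Eq. (9) and the independence of $\phi$.

Let $E$ be the event that $\sum_i[\mathbf 1_{E_i}-q(E_i)]\ge n_{\mathcal B}/10$. The Hoeffding–Azuma inequality gives

$$
q(E)\le\delta,\qquad p(E^c)\le\delta,\qquad\delta=e^{-n_{\mathcal B}/50}.
$$

Consequently $\mathrm{Acc}\le\int\min(p,q)\le2\delta$. Cauchy–Schwarz gives $\mathrm{ESS}\le q(E)/p(E)^2$. Together with $\mathrm{ESS}\le1$, this implies $\mathrm{ESS}\le4\delta$. Eq. (4) follows, which completes the proof of part (c). Part (d) is proved in Appendix B.

## V. Outlook

We have shown that the correlation length of a theory does not determine the receptive field needed to sample its gauge field. For the two classes of models considered here, there is a second length scale: the distance beyond which the gauge field becomes insensitive to a center twist. In the Higgs regime of Theorem 1 this scale is as large as the lattice, although the correlation length is bounded. Keeping the matter field in the model removes the obstruction.

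The lower bounds concern the Haar prior and the stated locality assumptions. They do not exclude multiscale models whose range is of order $L$, or flows that are neither equivariant nor locally invertible. The upper bounds control the receptive field and make no claim about network size or training time.

Three questions remain open. We have not shown that the change between small and large $\kappa$ occurs at a single threshold. We have not shown that invertible flows attain the exponent in Eq. (5). Finally, for QCD with dynamical quarks, Proposition 1 and Corollary 2 give necessary conditions, but we have not determined the scale at which they are met.

## Appendix A: Proof that averaged Wilson lines recover the Higgs field

We prove Proposition 2. All constants in this appendix depend only on $N$ and $D$.

### 1. Reduction to a cylinder

Lemma 1 and its proof apply on the cylinder $\mathbb Z\times(\mathbb Z/L\mathbb Z)^{D-1}$. For large $L$, enclose the tube between two slices at distance at least $L/5$ from it. Given these slices, the torus and cylinder measures have the same conditional law between them. By Eq. (9), their marginals on the tube differ by at most $CL^D2^{-L/5}$, which is less than $\eta/2$ for $L\ge L_0$.

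By Chebyshev's inequality, it is thus enough to construct $Y$ on the cylinder such that

$$
\mathbb E\|Y(h)-1\|^2\to0\quad\text{as }\kappa\to\infty,\tag{A1}
$$

uniformly in $n,w,L$ and in $\beta$ subject to Eq. (2).

Let $\omega_t$ be the collection of links lying within the slice $x_1=t$. These form a stationary Markov chain. It is reversible, because the transfer kernel is symmetric. By Eq. (9), the autocovariance of any bounded function of a slice is $O(2^{-t})$, with a prefactor that may depend on the function and on $L$. The spectral theorem then bounds the transition operator by $1/2$ on mean-zero functions in $L^2$.

Write $T$ for the two-step transition operator, $\Pi$ for the projection onto constants, and $Q=1-\Pi$. Then

$$
T\Pi=\Pi T=\Pi,\qquad\|QTQ\|_{\rm op}\le1/4.\tag{A2}
$$

The same statements hold for a pair of independent copies of the chain.

### 2. Products along two paths

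A path $\gamma$ is specified by points $S_0,\dots,S_n\in\{0,\dots,w\}^{D-1}$, with $S_0=S_n=0$ and $|S_t-S_{t-1}|\le1$. Its $t$th step moves from $(2t-2,S_{t-1})$ to $(2t-1,S_{t-1})$, changes the transverse coordinates to $S_t$ one at a time, and continues to $(2t,S_t)$. A step uses at most $D+1$ links, none of which lies within an even slice.

By conjugation invariance and Schur's lemma, the expectation of any ordered product of links is a multiple of the identity. The multiple is real by complex conjugation invariance. In particular, $\mathbb Eh_\gamma=m_\gamma1$ with $m_\gamma\in\mathbb R$.

**Lemma 3.** *There is $\theta>0$ such that, for sufficiently large $\kappa$, every $m_\gamma$ is nonzero and any two paths satisfy*

$$
\left|\frac{\mathbb E\operatorname{tr}(h_\gamma h_{\gamma'}^\dagger)}{Nm_\gamma m_{\gamma'}}-1\right|
\le\exp\Big[C\kappa^{-1/4}\sum_{s=1}^n2^{-\theta|S_s-S'_s|}\Big]-1.\tag{A3}
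$$

**Proof.** Let $g_t$ and $g'_t$ be the products of links along the $t$th steps of the two paths, and put $K_t=g_t\otimes\overline{g'_t}$. For an integer interval $I=[s,t]$, define

$$
M(I)=\mathbb E[K_s\cdots K_t].
$$

Define $M^\circ(I)$ in the same way, but with $\gamma'$ evaluated in an independent copy of $h$. Then $M^\circ(I)$ is a real multiple of the identity, which we identify with a number. We have $M^\circ([1,n])=m_\gamma m_{\gamma'}$, and we set $M^\circ(\varnothing)=1$.

*Expansion into intervals.* On $\mathbb C^{N^2}$-valued functions of a slice, define

$$
(\mathsf K_tF)(\omega)=\mathbb E\big[K_tF(\omega_{2t})\mid\omega_{2t-2}=\omega\big].
$$

By Eq. (10), the conditional expectation of $\|K_t-1\|_{\rm op}$, given both bounding slices, is at most $\epsilon:=C\kappa^{-1/2}$. Thus $|(\mathsf K_t-T)F|\le\epsilon\,T|F|$ pointwise, and $\|\mathsf K_t-T\|_{\rm op}\le\epsilon$. Take $\kappa$ large enough that $\epsilon\le1/12$.

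The Markov property gives $M([s,t])=\Pi\mathsf K_s\cdots\mathsf K_t\Pi$. Inserting $1=\Pi+Q$ between successive factors yields the Boolean cumulant expansion

$$
M(I)=\sum_{I=I_1\cup\dots\cup I_j}b(I_1)\cdots b(I_j),\qquad
b([s,t])=\Pi\mathsf K_sQ\cdots Q\mathsf K_t\Pi.\tag{A4}
$$

The sum runs over partitions into consecutive intervals. By Eq. (A2), the operators $\Pi\mathsf K_tQ$ and $Q\mathsf K_t\Pi$ have norm at most $\epsilon$, and $Q\mathsf K_tQ$ has norm at most $1/3$. Hence

$$
\|b(\{t\})-1\|_{\rm op}\le\epsilon,\qquad
\|b(I)\|_{\rm op}\le\epsilon\,3^{-|I|}\quad(|I|\ge2).\tag{A5}
$$

The doubled chain gives the same expansion of $M^\circ$, with coefficients $b^\circ$ obeying Eq. (A5). Substituting $Q=1-\Pi$ gives the inverse relation

$$
b(I)=\sum_{I=I_1\cup\dots\cup I_j}(-1)^{j-1}M(I_1)\cdots M(I_j),\tag{A6}
$$

and likewise for $b^\circ$. In particular, $b^\circ$ is scalar.

*Comparison of coefficients.* Put $\Delta(I)=b(I)-b^\circ(I)$. Suppose $I$ starts at $s$ and has length $k$, and let $d_s=|S_s-S'_s|$. Eq. (A5) gives

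$$
\|\Delta(I)\|_{\rm op}\le6\epsilon\,3^{-k}.
$$

The portions of the two paths indexed by $I$ are at least $d_s-2k$ apart. Eq. (9) therefore bounds $\|M(J)-M^\circ(J)\|_{\rm op}$ by $Ck\,2^{2k-d_s}$ for every interval $J\subseteq I$. This bound is trivial if $d_s\le2k$. All the moments have norm at most 1, so Eq. (A6) gives

$$
\|\Delta(I)\|_{\rm op}\le C_2^k\,2^{-d_s}
$$

for a constant $C_2$. Choose $\theta\in(0,1/2)$ with $3^{\theta-1}C_2^\theta\le1/2$. The geometric mean of the two bounds, with weights $1-\theta$ and $\theta$, gives

$$
\|\Delta(I)\|_{\rm op}\le6\sqrt\epsilon\;2^{-k}\,2^{-\theta d_s}.\tag{A7}
$$

*Approximate multiplicativity.* We claim that $M^\circ>0$ and that adjacent intervals satisfy

$$
\left|\frac{M^\circ(J\cup J')}{M^\circ(J)M^\circ(J')}-1\right|\le\frac1{10}.\tag{A8}
$$

Singletons have $M^\circ\ge1-\epsilon$. We use induction on $|J\cup J'|$. For shorter intervals, the induction hypothesis shows that deleting an endpoint increases $M^\circ$ by a factor of at most $[0.9(1-\epsilon)]^{-1}\le5/4$. By Eq. (A4) for $M^\circ$,

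$$
M^\circ(J\cup J')-M^\circ(J)M^\circ(J')
=\sum_I M^\circ(J\setminus I)\,b^\circ(I)\,M^\circ(J'\setminus I),
$$

where $I\subseteq J\cup J'$ meets both intervals. There are at most $k-1$ such $I$ of length $k$. The left side of Eq. (A8) is therefore at most $\epsilon\sum_{k\ge2}(k-1)(5/12)^k\le\epsilon$. This proves the claim.

*Resummation.* Substitute $b=b^\circ+\Delta$ in Eq. (A4), and sum the factors $b^\circ$ between successive factors $\Delta$:

$$
M([1,n])=\sum_{j\ge0}\ \sum_{I_1<\dots<I_j}
M^\circ(J_0)\Delta(I_1)M^\circ(J_1)\cdots\Delta(I_j)M^\circ(J_j).
$$

Here the $I_i$ are disjoint intervals, and $J_0,\dots,J_j$ are the possibly empty gaps. Apply Eq. (A8) at both ends of each $I_i$, and use $M^\circ(I_i)\ge(4/5)^{|I_i|}$. This gives

$$
M^\circ([1,n])\ge\prod_{i=0}^jM^\circ(J_i)\prod_{i=1}^j(4/5)^{|I_i|+1}.
$$

Dropping the disjointness constraint, we obtain

$$
\left\|\frac{M([1,n])}{m_\gamma m_{\gamma'}}-1\right\|_{\rm op}
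\le\exp\Big[\sum_I(5/4)^{|I|+1}\|\Delta(I)\|_{\rm op}\Big]-1.
$$

By Eq. (A7), the exponent is at most $C\sqrt\epsilon\sum_s2^{-\theta d_s}$. Finally, take the diagonal matrix element in the unit vector $N^{-1/2}\sum_ie_i\otimes e_i$. The corresponding element of $M([1,n])$ is $N^{-1}\mathbb E\operatorname{tr}(h_\gamma h_{\gamma'}^\dagger)$, so Eq. (A3) follows. $\square$

### 3. Random paths that rarely approach each other

We adapt the construction of Ref. [19], folding the paths so that they stay in the tube.

Let $a_j$, $j\ge0$, be proportional to $2^{-j/4}$ with $\sum_ja_j=1$. For each transverse coordinate, take independent uniform variables $\zeta_{j,i}\in[0,1]$ and set

$$
y_t=\sum_{u=0}^{t-1}\sum_{j\ge0}a_j\,\zeta_{j,\lfloor u/2^j\rfloor}.
$$

Let the corresponding coordinate of $\tilde S_t$ be the distance from $\lfloor y_t\rfloor$ to $2w\mathbb Z$. It lies in $\{0,\dots,w\}$ and changes by at most 1 per step. Then $S_t=\tilde S_{\min(t,n-t)}$ defines a random path of the required form.

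Let $\mathcal F_s$ be generated by the variables $\zeta$ that occur in $y_s$, over all coordinates. For $k\ge1$, the set $\{s,\dots,s+k-1\}$ contains a dyadic interval of length $2^j>k/4$. The variable attached to this interval is independent of $\mathcal F_s$. Its contribution to $y_{s+k}$ is uniform on an interval of length $a_j2^j\ge ck^{3/4}$.

The preimage of a point under rounding and folding consists of at most two unit intervals per period $2w$. Conditioning on all the other variables therefore gives

$$
\sup_x\mathbb P(\tilde S_{s+k}=x\mid\mathcal F_s)\le\big(w^{-1}+Ck^{-3/4}\big)^{D-1}.\tag{A9}
$$

The sum of the right side over $1\le k\le n$ is bounded by a constant, because $D\ge3$ and $w^{D-1}\ge n$.

Fix an independent copy $\tilde S'$. Put $k_t=2^{-\theta|\tilde S_t-\tilde S'_t|}$ and $\mathcal N=\sum_{t=0}^nk_t$. Since $2^{-\theta|x|}$ is summable on $\mathbb Z^{D-1}$, Eq. (A9) gives

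$$
\mathbb E\Big[\sum_{t=s}^nk_t\ \Big|\ \mathcal F_s\Big]\le C_3
$$

for every $s$. Expand $\mathcal N^j$ in ordered times and condition successively, as in Khasminskii's lemma. This gives $\mathbb E\mathcal N^j\le j!\,C_3^j$, and hence

$$
\mathbb Ee^{\lambda\mathcal N}\le(1-C_3\lambda)^{-1}\qquad(0\le\lambda<1/C_3).\tag{A10}
$$

### 4. Conclusion

Define $Y(U)=\mathbb E_\gamma[U_\gamma/m_\gamma]$, where the average is over the random path. Then $\mathbb EY(h)=1$. The sum in Eq. (A3) is at most $2\mathcal N$. Lemma 3 and Eq. (A10) thus give, for large $\kappa$,

$$
\mathbb E\|Y(h)-1\|^2
=\mathbb E_{\gamma,\gamma'}\left[\frac{\mathbb E\operatorname{tr}(h_\gamma h_{\gamma'}^\dagger)}{m_\gamma m_{\gamma'}}-N\right]
\le C\kappa^{-1/4}.
$$

This proves Eq. (A1), and with it Proposition 2. $\square$

## Appendix B: Proof that the exponent in Eq. (5) is optimal

We prove Theorem 1(d). The construction collects the center flux of the prior on a sparse network and then spreads it smoothly.

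Take $r\ge2$ to be a sufficiently small constant multiple of $R$. Bounded $R$ is covered by the identity model. Use the boxes of Lemma 2, and let $d$ be the lattice exterior derivative.

*Collecting the flux.* Write $V_e=z^{a_e}\tilde V_e$, where $a_e\in\mathbb Z_N$ and $\tilde V_e$ lies in a fixed fundamental domain for the center. In each box, integrate $a$ from a corner along a fixed spanning tree. This defines a $\mathbb Z_N$-valued function $\lambda$ on the sites.

For each wall between adjacent boxes, choose one link crossing it. Assign the value of $a-d\lambda$ on that link, represented in $\{0,\dots,N-1\}$, to every link crossing the wall. Assign zero to all other links. Call the resulting integer field $A$.

Under $a\mapsto a+d\omega$, the function $\lambda$ changes by $\omega-\omega_*$, where $\omega_*$ is the value of $\omega$ at the corner of the box. The field $A$ changes by $d\omega_*$ modulo $N$. Thus $A+d\lambda$ transforms like $a$, and

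$$
F=dA\bmod N\in\{0,\dots,N-1\}
$$

is invariant. Both $F$ and $dA$ are bounded. They are supported on the set $\mathcal S$ of plaquettes that meet four boxes, which is a union of planes of codimension two. In particular $|\mathcal S|\le CL^D/r^2$.

*Spreading the flux.* Let $\mathsf t_y$ be translation by $y$, and let $\iota_\mu$ be contraction with direction $\mu$. On lattice forms,

$$
d\iota_\mu+\iota_\mu d=\mathsf t_{\hat\mu}-1.
$$

For each $y\in\{0,\dots,r\}^D$, telescope this identity along a monotone lattice path that stays within bounded distance of the segment from $0$ to $y$. Averaging over $y$ gives

$$
\mathcal A-1=d\mathcal K+\mathcal Kd,
$$

where $\mathcal A$ is the average of the translations $\mathsf t_y$.

The operator $\mathcal K$ has range $r$. Its kernel at displacement $x$ is bounded by the fraction of paths that visit $x$, which is at most $C(1+|x|)^{1-D}$. Summing over the boundedly many planes of $\mathcal S$ within range gives

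$$
|\mathcal KF|(x)+|\mathcal KdA|(x)\le\frac C{1+\operatorname{dist}(x,\mathcal S)},\qquad|\mathcal AA|\le\frac Cr.\tag{B1}
$$

The second bound holds because $A$ is supported on the walls. The squares of these fields sum to at most $CL^Dr^{-2}\log r$.

Let $\Theta=(2\pi/N)\operatorname{diag}(1,\dots,1,1-N)$. It is traceless and satisfies $e^{i\Theta}=z$. Using integer representatives of $\lambda$, define the link fields

$$
W=\exp\big[i\Theta(A+d\lambda+\mathcal KF)\big],\qquad
W'=\exp\big[i\Theta(\mathcal AA+\mathcal K(F-dA))\big].
$$

The field $W$ is equivariant under central gauge transformations of $V$. The two real fields in the exponents differ by $d(\lambda-\mathcal KA)$. Hence $W'=g\cdot W$ for a gauge transformation $g$ depending on $V$.

*The model and its loss.* Use auxiliary noise to generate $h$ with the density $\pi_r$ of Lemma 2, and independently a Haar gauge transformation $\Omega$. Output

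$$
U=\Omega\cdot(hW),\qquad(hW)_e=h_eW_e.
$$

This is an equivariant model of range $O(r)$.

Given $V$, the output has the law of $\Omega\cdot h'$, where $h'=g\cdot(hW)$. Explicitly, $h'_e=g(x)h_eg(x)^\dagger W'_e$. The map $h\mapsto h'$ preserves Haar measure, and $p$ is the gauge average of $\pi$. Convexity and data processing therefore give

$$
D_{\rm KL}(q\|p)\le D_{\rm KL}(\pi_r\|\pi)+\mathbb E\big[S(h',1)-S(h,1)\big].\tag{B2}
$$

The first term is at most $CL^D2^{-r}$. We bound the second at fixed $V$.

Under $\pi_r$, the matrix $\mathbb Eh_e$ is a real multiple of the identity. The link term at $e$ thus contributes $O(\|W'_e-1\|^2)$.

The plaquette terms are gauge invariant, so they may be evaluated on $hW$. Each plaquette in $\mathcal S$ contributes $O(1)$. On any other plaquette, the central factors $z^{A+d\lambda}$ cancel. Its expected trace is then a smooth function of the four values of $\mathcal KF$, with bounded second derivatives. The first derivatives at zero vanish, because $\Theta$ is traceless and every ordered product of links has scalar expectation. The contribution is therefore at most $C$ times the sum of the squares of these four values.

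By Eq. (B1), the right side of Eq. (B2) is at most $CL^Dr^{-2}\log r$. This proves Theorem 1(d). $\square$
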